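# Scaling up formations with heterogeneous sensing: an exact merging criterion and gain schedules that need no retuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a formation with heterogeneous sensing, each agent applies a gradient law to either the distances or the bearings of its outgoing links. Chen, Jayawardhana and Garcia de Marina gave gain conditions for adding an agent to a stable, planar, minimally persistent formation of this kind. Firstly, we determine exactly when such a merging by two links is locally exponentially stabilizable with positive constant gains. The criterion fails on an open set of targets, which corrects their result for two coleaders. Secondly, we remove this obstruction by letting the gains be periodic with values in $\{-1,0,1\}$, assuming a common clock and distinctly labeled constraints. We construct a sequence of gain schedules that depends only on an upper bound on the number of scalar constraints. If a formation within this bound is locally exponentially stabilizable by any time-varying gains, then all but finitely many of these schedules stabilize it. A rank condition characterizes these formations. Finally, one schedule serves all minimal formations within the bound whose interaction determinant exceeds a given positive margin in absolute value, whatever their graphs, targets and sensor types.

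## I. Introduction

Gradient control of distances or bearings is well understood when both ends of a link regulate the same quantity. When sensing is directed and the agents carry different sensors, the closed loop is no longer a gradient system. Its stability can then depend on the graph, the target, the sensors and the gains, and adding one agent can destroy it.

Small teams that mix distance and bearing agents were analyzed in [2]. Chen, Jayawardhana and Garcia de Marina [1] proposed to grow a planar formation by attaching one agent at a time through two links. Their Propositions 4.4–4.6 treat merging with two coleaders, merging with one leader, and unilateral merging. The proofs for the first two cases assume that the existing Jacobian has a definite symmetric part, and they rescale the existing gains. The same paper asks when an agent can safely change its sensor type.

More is known for distances alone. Generic minimally persistent planar formations were stabilized in [3], [4] by constant gains computed from the whole target, following Fisher and Fuller [5]. The recent papers [6], [7] show that persistence is neither necessary nor sufficient for stability of the directed gradient law. The second also gives a spectral test and a semidefinite program for synthesizing gains at a given target.

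In linear systems theory, periodic feedback is known to overcome some obstructions to decentralized stabilization [8], [9]. Those controllers are dynamic and are designed for a known plant. Periodic dynamic controllers can also stabilize finitely many given plants at once [10]. Time-varying diagonal gains were studied in [11] under an H-matrix condition.

This paper improves the merging results of [1] in two ways. All stability statements are local.

1. **Constant gains.** Theorem 4.1 gives a necessary and sufficient condition for merging by two links into a stable planar minimal formation with positive gains. The new agent may observe any existing agent, no definiteness is assumed, and the existing gains stay unchanged. The condition shows that Proposition 4.4 of [1] is false as stated.
2. **Periodic gains.** Theorem 4.5, our main result, covers every directed graph, sensor assignment and target, in every dimension, with one gain per scalar constraint. It characterizes the formations that time-varying gains can stabilize exponentially. It also provides one sequence of periodic schedules, depending only on a bound on the number of constraints, that eventually stabilizes each of them. For minimal formations with a given determinant margin, a single schedule suffices. Within these bounds, agents can merge without any retuning.

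The periodic law is memoryless and needs no messages, but it needs a common clock and gains that change sign. Section V shows that neither the time dependence nor the negative values can be avoided in such a result.

Acting on a family of systems through Lie brackets and polynomial approximation is an idea from ensemble control [12], which was applied to formations in [13]. Our rank condition is the counterpart of the component-wise condition in [9]. The main step here is an explicit iteration on Lie polynomials in the channel Jacobians. It is governed by a real symmetric matrix, although the formation itself has no symmetry.

Section II states the problem, and Section III introduces the rank condition. Section IV proves the two theorems. Section V gives examples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Notations

For $u,v\in\mathbb R^2$, let $u\wedge v$ be the determinant with columns $u,v$. For square matrices, $[Z,Z']=ZZ'-Z'Z$. A *Lie polynomial* is a linear combination, with constant real coefficients, of variables and their iterated commutators.

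### B. Graph theory

The sensing graph is a directed graph on $\{1,\dots,n\}$ without loops or repeated links. The link $(i,j)$ means that agent $i$ observes agent $j$. The *opposite* link $(j,i)$ may also be present. A set of agents is *closed* if no link leaves it. A *sink* is a closed strongly connected component.

### C. Distributed formation control law

Agent $i$ has position $p_i\in\mathbb R^d$, $d\ge2$, and is either a distance agent or a bearing agent. The target $p^*$ consists of distinct points. Write $z_{ij}=p_j-p_i$, $d_{ij}=\|z_{ij}\|$ and $g_{ij}=z_{ij}/d_{ij}$, with a star for values at the target.

We call each scalar constraint a *channel*. A channel $a$ on the link $(i,j)=(i(a),j(a))$ has a control term $f_a$ and a unit direction $v_a$, whose sign is immaterial.

- If $i$ is a distance agent, then $f_a=\dfrac{d_{ij}^2-d_{ij}^{*2}}{2d_{ij}^{*2}}\,z_{ij}$ and $v_a=g_{ij}^*$.
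- If $i$ is a bearing agent and $d=2$, then $f_a=d_{ij}^*(g_{ij}-g_{ij}^*)$ and $v_a\perp g_{ij}^*$.
- If $i$ is a bearing agent and $d\ge3$, the link carries $d-1$ channels. Their directions form a fixed orthonormal basis of $(g_{ij}^*)^\perp$, and $f_a=d_{ij}^*v_av_a^\top(g_{ij}-g_{ij}^*)$.

The closed loop is
$$
\dot p_i=\sum_{a:\,i(a)=i}k_a(t)f_a(p). \tag{1}
$$
In the plane, channels are links, and (1) with constant positive gains is the closed loop of [1].

System (1) is invariant under translations. It therefore descends to the Euclidean space $X$ of displacements modulo translations, which has dimension $\nu=d(n-1)$. Let $x\in X$ be the class of $p-p^*$.

Let $\beta_a\in X$ be the class of the displacement that moves agent $i(a)$ by $v_a$ and fixes the others. Let $r_ax=v_a^\top(x_{i(a)}-x_{j(a)})$. In all three cases $f_a=-v_ar_ax+O(\|x\|^2)$, so the linearization is
$$
\dot x=-\sum_a k_a(t)E_ax,\qquad E_a=\beta_ar_a. \tag{2}
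$$
We have
$$
r_a\beta_a=1,\qquad \|\beta_a\|\le1,\qquad \|r_a\|\le\sqrt2. \tag{3}
$$
In particular, $E_a^2=E_a$.

Throughout, *stable* means locally exponentially stable: there are $C,\gamma,\delta>0$ such that
$$
\|x(t)\|\le Ce^{-\gamma(t-s)}\|x(s)\|\quad\text{whenever } t\ge s\ge0,\ \|x(s)\|\le\delta. \tag{4}
$$
For piecewise continuous gains, differentiating the flow at $x=0$ shows that (4) implies the same bound for (2). For constant or periodic gains, the converse holds by the linearization principle. In the periodic case, the formation is thus stable exactly when the transition matrix of (2) over one period has spectral radius less than one.

### D. Problem formulation

- **Q1.** When can an agent merge into a stable formation with positive constant gains?
- **Q2.** Which formations are stable for some choice of time-varying gains?
- **Q3.** Can the gains be fixed before the graph, the target and the sensor types are known?

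## III. Heterogeneous Sensing

### A. Rigidity and minimal formations

A formation is *rigid* if $\bigcap_a\ker r_a=\{0\}$. This is the infinitesimal heterogeneous sensing rigidity of [1], known in the plane as direction–length rigidity [14]. The *interaction matrix* $M$ has entries
$$
M_{ab}=r_a\beta_b=
\begin{cases}
v_a^\top v_b,& i(b)=i(a),\\
-v_a^\top v_b,& i(b)=j(a),\\
0,&\text{otherwise.}
\end{cases} \tag{5}
$$

**Definition 3.1.** A formation is *minimal* if it has exactly $\nu$ channels and $\det M\ne0$.

Equivalently, the $r_a$ form a basis of $X^*$ and the $\beta_a$ form a basis of $X$. In the coordinates $x=\sum_a y_a\beta_a$, system (2) then reads
$$
\dot y=-K(t)My,\qquad K=\operatorname{diag}(k_a). \tag{6}
$$

Let $U_i=\operatorname{span}\{v_a:i(a)=i\}$. The $\beta_a$ are independent exactly when the directions at each agent are independent and $\bigcap_iU_i=\{0\}$.

The minimally heterogeneous persistent formations of [1] are planar and rigid, have $2n-2$ links, and have at most two outgoing links per agent. They have either one *leader*, with no outgoing link, or two *coleaders*, with one each. Such a formation is minimal unless some agent has two parallel directions or the coleaders have parallel directions.

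A planar target is in *general position* if links joining different pairs of agents are neither parallel nor perpendicular. Almost every target has this property. At such a target, every minimally heterogeneous persistent formation is minimal. Indeed, parallel coleader directions would require opposite links of the same type, which is incompatible with rigidity when there are only $2n-2$ links.

### B. Loop rank

Form the *channel graph*, which has an arc $a\to b$ whenever $M_{ab}\neq0$. Let $C_1,\dots,C_s$ be its strongly connected components.

**Definition 3.2.** The *loop rank* is $\varrho=\sum_{l=1}^s\operatorname{rank}M_{C_lC_l}$. It is *full* if $\varrho=\nu$.

Every minimal formation has full loop rank, because its matrix $M$ is nonsingular and block triangular with diagonal blocks $M_{C_lC_l}$.

We call any finite family $(\beta_a,r_a)$ satisfying (3), on a Euclidean space $X$ of dimension $\nu$, a *channel system*. Definitions 3.1 and 3.2 apply to it with $M_{ab}=r_a\beta_b$.

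**Lemma 3.3.** *Every channel system has $\varrho\le\nu$.*

*(a) If $\varrho<\nu$, then for any piecewise continuous gains, some solution of (2) does not tend to zero.*

*(b) If $\varrho=\nu$, then the $E_a$ preserve a flag $0=X_0\subset\dots\subset X_s=X$ with the following properties. On $Y_l=X_l/X_{l-1}$, the $E_a$ with $a\notin C_l$ act as zero. For $a\in C_l$, the $\beta_a$ and $r_a$ induce spanning families of $Y_l$ and $Y_l^*$, and $E_a$ acts as $\beta_ar_a$.*

*Proof.* Order the components so that $M_{ab}=0$ whenever $a$ lies in a later component than $b$. Put
$$
X_l=\operatorname{span}\{\beta_b:b\in C_1\cup\dots\cup C_l\},\qquad
Z_l=X_l\cap\bigcap_{a\in C_l}\ker r_a.
$$
Then $X_{l-1}\subset Z_l\subset X_l$. If $a$ lies in a component after $C_l$, then $E_aX_l=0$. If it lies in one before $C_l$, then $E_aX\subset X_{l-1}$. It follows that all these subspaces are invariant, and that $E_aZ_l\subset X_{l-1}$ and $E_aX\subset X_s$ for every $a$.

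The map $(r_a)_{a\in C_l}$ identifies $X_l/Z_l$ with the column space of $M_{C_lC_l}$. Therefore
$$
\nu-\varrho=\dim(X/X_s)+\sum_l\dim(Z_l/X_{l-1}).
$$
If this is positive, one of the quotients on the right is nonzero. Every $E_a$ acts as zero on it, so a solution of (2) that starts with a nonzero class there keeps that class. This proves (a).

If $\varrho=\nu$, then $X_s=X$ and $Z_l=X_{l-1}$ for all $l$, which gives (b). ∎

In the plane, full loop rank can be read from the sensing graph and its rigid parts. A single agent counts as rigid.

**Proposition 3.4.** *A planar formation in general position has full loop rank if and only if both of the following hold.*

*(G1) Every nonempty closed set of agents induces a rigid formation.*

*(G2) At most two agents have exactly one outgoing link, and every such agent lies in a sink.*

*Proof.* For a strongly connected component $Q$ of the sensing graph, let $A_Q$ be the set of links that start in $Q$. Let $M_Q$ be the corresponding principal block of $M$. By (5), each $C_l$ lies in one $A_Q$. We first show that
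$$
\varrho=\sum_Q\operatorname{rank}M_Q. \tag{7}
$$

In general position, $a\to b$ holds exactly when $i(b)\in\{i(a),j(a)\}$, except when $a$ and $b$ are opposite links of different types. Call $b\in A_Q$ *pendant* if no other channel of $A_Q$ has an arc to it. We claim that every $a\in A_Q$ has a path to every non-pendant $b\in A_Q$.

This is clear if $i(a)=i(b)$. Otherwise take a simple path in $Q$ from $i(a)$ to $i(b)$. Its links form a path in the channel graph, reachable from $a$. Its last link has an arc to $b$ unless it is opposite to $b$ and of the other type. In that event there are two cases.

- If $i(b)$ has another outgoing link, we reach $b$ through that link.
- Otherwise, since $b$ is not pendant, there is a link $(u,i(b))$ with $u\in Q$ and $u\ne j(b)$. The only exit from $i(b)$ leads to $j(b)$, so $j(b)$ reaches $u$ without visiting $i(b)$. We can therefore choose the simple path to end with $(u,i(b))$.

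This proves the claim. The non-pendant channels, if any, form one component. Each pendant channel forms its own component, and its column in $M_Q$ is a coordinate vector. Equation (7) follows.

Now factor $M_Q=R_QB_Q$ through the displacements of the agents in $Q$. Here $B_Q$ has range $\bigoplus_{i\in Q}U_i$, and $R_Q$ evaluates $(r_a)_{a\in A_Q}$ with all other agents fixed. Thus $\operatorname{rank}M_Q\le2|Q|$. For a sink, $R_Q$ annihilates translations, so the bound improves to $2|Q|-2$. By (7), the loop rank is full exactly when there is one sink, every $R_Q$ is injective, and every $B_Q$ is surjective. For the sink, both properties are understood modulo translations.

Uniqueness of the sink and injectivity of all $R_Q$ imply (G1), by induction over the components starting from the sink. Conversely, assume (G1). The sink is rigid, and it is unique because a union of two sinks is closed and not rigid. For any other component $Q$, rigidity of the set of agents reachable from $Q$ makes $R_Q$ injective.

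It remains to compare surjectivity with (G2), given (G1). Outside the sink, $B_Q$ is surjective exactly when every agent of $Q$ has at least two outgoing links. For the sink, surjectivity means that the map
$$
\mathbb R^2\to\bigoplus_{i\in Q}\mathbb R^2/U_i,\qquad w\mapsto(w+U_i)_{i\in Q},
$$
is onto. This is automatic if $|Q|=1$. Otherwise it says that at most two agents have one link and, if there are two, that their directions are not parallel. Parallel directions would force $Q$ to be a pair joined by opposite links of the same type, and such a pair is not rigid. ∎

## IV. Heterogeneous Sensing Formation Control and Merging

### A. Merging with constant gains

We first answer Q1. A formation with $\nu$ channels that is stable with constant gains has an invertible Jacobian, and hence is minimal. The hypothesis below therefore covers the stable minimally persistent formations of [1].

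**Theorem 4.1.** *Consider a planar minimal formation that is stable with given positive constant gains. Attach a new agent by two links $a,b$, each directed to or from it. Assume that no agent has more than two outgoing links, and that $v_a\wedge v_b\ne0$, so that the enlarged formation is rigid. The sensor types are arbitrary.*

*(i) If neither new link starts at a coleader, then for any positive $k_a,k_b$, all sufficiently small positive multiples of $(k_a,k_b)$ make the enlarged formation stable.*

*(ii) Suppose that $a$ starts at coleader 1. Let $v_1,v_2$ be the directions of the existing outgoing links of coleaders 1 and 2, and put*
$$
\chi=(v_1\wedge v_2)(v_1\wedge v_a)(v_2\wedge v_b)(v_a\wedge v_b).
$$
*If $\chi>0$, some positive $k_a,k_b$ make the enlarged formation stable. If $\chi\le0$, no positive constant gains do so, even if all existing gains are redesigned.*

*In both stable cases the existing gains are unchanged.*

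*Proof.* Let $K$ be the matrix of existing gains. Write the enlarged interaction matrix and its Schur complement as
$$
M'=\begin{bmatrix}M&M_{12}\\M_{21}&M_{22}\end{bmatrix},\qquad S=M_{22}-M_{21}M^{-1}M_{12}.
$$
Since $-KM$ is Hurwitz, $\det M>0$. The determinant of $\sum k_eE_e$ for the enlarged formation is the product of all gains times $\det M\det S$. Hence $\det S>0$ is necessary for stability with any positive constant gains.

Conversely, suppose that $-DS$ is Hurwitz for a positive diagonal matrix $D$. As $\delta\to0^+$, all but two eigenvalues of $\operatorname{diag}(K,\delta D)M'$ tend to those of $KM$. The Schur determinant formula gives
$$
\delta^{-2}\det\big(\delta\lambda I-\operatorname{diag}(K,\delta D)M'\big)\to\det(-KM)\det(\lambda I-DS)
$$
locally uniformly in $\lambda\in\mathbb C$. The other two eigenvalues are therefore $\delta(\lambda_{1,2}+o(1))$, where $\lambda_{1,2}$ are the eigenvalues of $DS$. So the new gains $\delta D$ are stabilizing for small $\delta$.

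We now compute $S$. Let $H$ be the common kernel of the existing $r_c$ in the enlarged space. It consists of the displacements that translate all existing agents together. Identify $H$ with $\mathbb R^2$ by the displacement of the new agent relative to them. For $e,e'\in\{a,b\}$, the entry $S_{ee'}$ is $r_e$ applied to the projection of $\beta_{e'}$ onto $H$ along the span of the existing $\beta_c$.

Put $\sigma_e=1$ if $e$ starts at the new agent, and $\sigma_e=-1$ otherwise. On $H$ we have $r_e=\sigma_ev_e^\top$. The projection of $\beta_e$ is $\sigma_ew_e$, where
$$
w_e=\begin{cases}
v_e,& e\text{ starts at the new agent or at the leader},\\[2pt]
\dfrac{v_1\wedge v_e}{v_1\wedge v_2}\,v_2,& e\text{ starts at coleader }1,\\[8pt]
\dfrac{v_2\wedge v_e}{v_2\wedge v_1}\,v_1,& e\text{ starts at coleader }2.
\end{cases}
$$
To check this when $e$ starts at an existing agent, subtract the translation of all existing agents by $w_e$ from $\beta_e$. The remainder moves each existing agent $i$ within its original space $U_i$. Consequently
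$$
S_{ee'}=\sigma_e\sigma_{e'}v_e^\top w_{e'},\qquad \det S=(v_a\wedge v_b)(w_a\wedge w_b).
$$

In case (i), $S$ is the Gram matrix of two independent vectors. Thus $-DS$ is Hurwitz for every positive diagonal $D$.

In case (ii), $b$ starts at the new agent or at coleader 2. Either way $v_2\wedge w_b=v_2\wedge v_b$, so
$$
\det S=\frac{\chi}{(v_1\wedge v_2)^2}. \tag{8}
$$
This proves necessity.

Assume $\chi>0$. It suffices to find one positive diagonal entry of $S$, since then some positive diagonal $D$ gives $DS$ positive trace and determinant. If $b$ starts at the new agent, then $S_{bb}=1$. Otherwise write $v_a=\alpha_1v_1+\alpha_2v_2$, $v_b=\mu_1v_1+\mu_2v_2$ and $\theta=v_1^\top v_2$. Then
$$
S_{aa}=\alpha_2^2+\theta\alpha_1\alpha_2,\qquad S_{bb}=\mu_1^2+\theta\mu_1\mu_2,
$$
$$
\det S=(\alpha_2^2\mu_1^2-\alpha_1\alpha_2\mu_1\mu_2)(v_1\wedge v_2)^2.
$$
In particular, $\alpha_2\mu_1\ne0$. If both diagonal entries were nonpositive, we would have $\theta^2\alpha_1\alpha_2\mu_1\mu_2\ge\alpha_2^2\mu_1^2>0$. Since $|\theta|<1$, this contradicts $\det S>0$. ∎

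Multiplying all gains by a common factor only rescales time. Part (i) therefore also allows any prescribed positive new gains once the existing gains are scaled up, which is the procedure in [1]. For unilateral merging $M_{12}=0$, and no scaling is needed.

### B. Control with periodic gains

Fix an integer $m$. We consider all formations whose channels carry distinct labels from $\{1,\dots,m\}$. For an unused label $a$, put $\beta_a=0$, $r_a=0$ and $E_a=0$.

A *schedule* is a periodic, piecewise constant function $(k_1,\dots,k_m)$ with entries in $\{-1,0,1\}$, at most one of which is nonzero at any time. The channel labeled $a$ uses the gain $k_a(t)$.

The first lemma is the standard approximation of Lie brackets by switching, in the uniform form that we need.

**Lemma 4.2.** *For every Lie polynomial $\Lambda$ in $m$ variables and every $\delta>0$, there is a schedule whose transition matrix $\Phi$ over one period satisfies*
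$$
\|\Phi-e^{-\Lambda(E_1,\dots,E_m)}\|\le\delta
$$
*for all square matrices $E_1,\dots,E_m$ of a common size $\nu\le m$ and of norm at most $\sqrt2$.*

*Proof.* Padding with zeros reduces the claim to $\nu=m$. Work in the Banach algebra of continuous matrix functions on this compact set of tuples. Let $\mathcal P$ be the closure of the set of finite products of the functions $e^{sE_a}$, $s\in\mathbb R$. It is closed under multiplication.

Consider the set of $Z$ such that $e^{sZ}\in\mathcal P$ for all real $s$. It contains each $E_a$ and is closed under real multiples. It is closed under sums and commutators by the product formulas
$$
e^{Z+Z'}=\lim_{h\to\infty}\big(e^{Z/h}e^{Z'/h}\big)^h,\qquad
e^{[Z,Z']}=\lim_{h\to\infty}\big(e^{Z/h}e^{Z'/h}e^{-Z/h}e^{-Z'/h}\big)^{h^2}.
$$
Hence $e^{-\Lambda}\in\mathcal P$. Choose a finite product within $\delta$ of it. Realize each factor $e^{-sE_a}$ by applying $k_a=\operatorname{sign}s$ for time $|s|$, with the other gains zero. ∎

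We now construct suitable Lie polynomials. Put $L=\sum_aE_a$ and
$$
\pi_a(Z)=\tfrac12\big([E_a,Z]+[E_a,[E_a,Z]]\big).
$$
Let $\Omega$ be the finite set of sequences $\omega=(a_0,\dots,a_h)$ of labels with $1\le h\le m$. Define
$$
N_\omega=\pi_{a_0}\circ\dots\circ\pi_{a_{h-1}}(E_{a_h}),\qquad
T(Z)=-\tfrac12\sum_{\omega\in\Omega}[N_\omega,[N_\omega,Z]].
$$
The $N_\omega$ are Lie polynomials, and $T$ maps Lie polynomials to Lie polynomials.

On a channel system we have $E_a^2=E_a$, so
$$
\pi_a(Z)=E_aZ(I-E_a).
$$
Each $N=N_\omega$ then has rank at most one and satisfies $N^2=0$ and $\operatorname{tr}N=0$. Thus
$$
[N,[N,Z]]=-2NZN=-2\operatorname{tr}(NZ)\,N.
$$
This is the usual identity for extremal elements of a Lie algebra [15]. Define linear maps
$$
Wc=\sum_\omega c_\omega N_\omega\quad(c\in\mathbb R^\Omega),\qquad
W^\sharp Z=\big(\operatorname{tr}(N_\omega Z)\big)_{\omega\in\Omega}.
$$
Then $T=WW^\sharp$ and $TW=W\Gamma$, where
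$$
\Gamma=W^\sharp W=\big(\operatorname{tr}(N_\omega N_{\omega'})\big)_{\omega,\omega'}
$$
is **real and symmetric**.

By (3), we can fix $\eta>0$, depending only on $m$, such that $\eta\|\Gamma\|^2\le1$ for all channel systems with these labels. Set
$$
\Lambda_q=(\mathrm{id}-\eta T^2)^q(L),\qquad q=1,2,\dots \tag{9}
$$
These Lie polynomials depend only on $m$ and $q$.

The next two lemmas describe the range of $W$ and the limits of (9). A *word* is a product of some of the $E_a$, with repetitions allowed.

**Lemma 4.3.** *For every label $a$ and every word $w$ of length $1\le h\le m$, we have $\pi_a(w)=Wc$ for some $c$ whose norm is bounded in terms of $m$ alone.*

*Proof.* We show by induction on $h$ that $\pi_a(w)$ is a combination, with bounded coefficients, of the $N_{(a,a_1,\dots,a_{h'})}$ with $h'\le h$. For $h=1$, we have $\pi_a(E_b)=N_{(a,b)}$. For $h>1$, write
$$
w=E_bw'=\pi_b(w')+(r_bw'\beta_b)E_b.
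$$
Apply the induction hypothesis to $\pi_b(w')$, and then apply $\pi_a$. The scalar $r_bw'\beta_b$ is bounded by (3). ∎

**Lemma 4.4.** *Consider a channel system of full loop rank. Let $Z=\tau L+Wc$ satisfy $W^\sharp Z=0$.*

*(a) If $\tau=0$, then $Z$ is nilpotent and $\operatorname{tr}(ZL)=0$.*

*(b) If $\tau=1$, then all eigenvalues of $Z$ are real and at least one.*

*Proof.* All polynomials in the $E_a$ preserve the flag of Lemma 3.3(b). Their traces and eigenvalues can therefore be computed on the quotients $Y_l$.

Fix $l$ and $a\in C_l$. For a word $w$ of length at most $m$, Lemma 4.3 gives $\operatorname{tr}(\pi_a(w)Z)=0$. Since $E_a$ acts as zero on the other quotients, this reads
$$
r_aw(I-E_a)Z\beta_a=0, \tag{10}
$$
computed in $Y_l$.

Given $b\in C_l\setminus\{a\}$, take a simple path $a\to a_1\to\dots\to a_h=b$ in the channel graph. For $w=E_{a_1}\cdots E_{a_h}$ we have
$$
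r_aw=M_{aa_1}M_{a_1a_2}\cdots M_{a_{h-1}a_h}\,r_b,
$$
which is a nonzero multiple of $r_b$. Also $r_a(I-E_a)=0$. By (10), every $r_b$ with $b\in C_l$ annihilates $(I-E_a)Z\beta_a$. These covectors span $Y_l^*$, so
$$
Z\beta_a=\lambda_a\beta_a\quad\text{in }Y_l
$$
for some real $\lambda_a$. The $\beta_a$ span $Y_l$, so $Z$ is diagonalizable there.

Let $\lambda$ be an eigenvalue of $Z$ on $Y_l$ and $\Pi$ its spectral projection. Let $n_\lambda$ be the number of $a\in C_l$ with $\lambda_a=\lambda$. The corresponding $\beta_a$ span the eigenspace, so $n_\lambda\ge\operatorname{rank}\Pi$.

For $a\in C_l$, the vector $\Pi\beta_a$ equals $\beta_a$ if $\lambda_a=\lambda$, and is zero otherwise. Hence $\operatorname{tr}(L\Pi)=n_\lambda$ on $Y_l$. Moreover, for any polynomial $Z'$ in the $E_b$,
$$
\operatorname{tr}(\pi_a(Z')\Pi)=r_aZ'(I-E_a)\Pi\beta_a=0.
$$
For $a\notin C_l$, the operator $\pi_a(Z')$ is zero on $Y_l$. Thus $\operatorname{tr}(N_\omega\Pi)=0$ for all $\omega$, and
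$$
\lambda\operatorname{rank}\Pi=\operatorname{tr}(Z\Pi)=\tau n_\lambda.
$$

For $\tau=1$ this gives $\lambda\ge1$. For $\tau=0$ it shows that $Z$ is zero on every $Y_l$. Then $Z$ is strictly block triangular, which gives (a). ∎

We can now answer Q2 and Q3.

**Theorem 4.5.** *For every $m$ there is a sequence of schedules $k^1,k^2,\dots$, depending only on $m$, with the following properties. Consider any formation (1) whose channels have distinct labels in $\{1,\dots,m\}$. Its dimension, graph, target and sensor types are arbitrary.*

*(i) The following are equivalent:*

- *(a) the formation is stable for some piecewise continuous real gains;*
- *(b) it has full loop rank;*
- *(c) it is stable under $k^q$ for all sufficiently large $q$.*

*(ii) For every $\varepsilon>0$ there is $q_0=q_0(m,\varepsilon)$ such that each $k^q$ with $q\ge q_0$ stabilizes every such formation that is minimal and has $|\det M|\ge\varepsilon$.*

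*Proof.* Let $k^q$ be the schedule given by Lemma 4.2 for $\Lambda_q$ and $\delta=1/q$. A system of full loop rank has $\nu=\varrho\le m$, so its transition matrix $\Phi_q$ satisfies
$$
\|\Phi_q-e^{-\Lambda_q}\|\le1/q. \tag{11}
$$

*Part (i).* Clearly (c) implies (a). Lemma 3.3(a) shows that (a) implies (b).

Assume (b). If $\Gamma u=0$, then Lemma 4.4(a) applies to $Wu$ and gives
$$
u^\top W^\sharp L=\operatorname{tr}\big((Wu)L\big)=0.
$$
Since $\Gamma$ is symmetric, $W^\sharp L$ lies in its range. Choose $c\perp\ker\Gamma$ with $\Gamma c=W^\sharp L$, and put $Z=L-Wc$. Then $W^\sharp Z=0$, so $T(Z)=0$. Using $TW=W\Gamma$, we obtain
$$
\Lambda_q=Z+W(I-\eta\Gamma^2)^qc.
$$
On $(\ker\Gamma)^\perp$, the eigenvalues of $I-\eta\Gamma^2$ lie in $[0,1)$. Hence $\Lambda_q\to Z$, and (11) gives $\Phi_q\to e^{-Z}$. By Lemma 4.4(b), this limit has spectral radius at most $e^{-1}$. Thus $\Phi_q$ has spectral radius less than one for all large $q$, which proves (c).

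*Part (ii).* For a minimal channel system, let $B$ be the square matrix with columns $\beta_a$ and $R$ the one with rows $r_a$, omitting unused labels. Then $L=BR$ and $M=RB$. It follows that $\det L=\det M$ and $RL^{-1}B=I$. Therefore $E_aL^{-1}E_a=E_a$, and
$$
\sum_a\pi_a(L^{-1})=\sum_a\big(E_aL^{-1}-E_a\big)=I-L. \tag{12}
$$

Suppose that $|\det M|\ge\varepsilon$. By the Cayley–Hamilton theorem, $L^{-1}$ is a combination of $I,L,\dots,L^{\nu-1}$ with coefficients bounded in terms of $m$ and $\varepsilon$. Since $\pi_a(I)=0$, equation (12) and Lemma 4.3 give
$$
L=I+Wc,\qquad \|c\|\le C_0=C_0(m,\varepsilon).
$$
The $N_\omega$ have trace zero, so $T(I)=0$. Hence
$$
\Lambda_q=I+Wc_q,\qquad c_q=(I-\eta\Gamma^2)^qc.
$$
For $\eta\lambda^2\le1$ we have $|\lambda|(1-\eta\lambda^2)^q\le|\lambda|e^{-q\eta\lambda^2}\le(\eta q)^{-1/2}$. The spectral theorem then yields
$$
\|c_q\|\le C_0,\qquad \|\Gamma c_q\|\le C_0(\eta q)^{-1/2}. \tag{13}
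$$
These bounds do not involve the smallest nonzero eigenvalue of $\Gamma$.

Suppose that (ii) fails. Then there is a sequence of minimal channel systems with $|\det M|\ge\varepsilon$, with indices $q\to\infty$, for which $\Phi_q$ has spectral radius at least one. Pass to a subsequence with a fixed set of used labels, and identify each $X$ isometrically with $\mathbb R^\nu$. By (3) and (13), we may also assume that all $\beta_a$ and $r_a$ converge, and that $c_q\to\bar c$.

The limit is a channel system with $|\det M|\ge\varepsilon$. It is therefore minimal and has full loop rank. Let $\bar W$ and $\bar\Gamma$ be its maps. By (13), $\bar\Gamma\bar c=0$, so $\bar W\bar c$ is nilpotent by Lemma 4.4(a). By (11),
$$
\Phi_q\to\exp(-I-\bar W\bar c).
$$
This limit has spectral radius $e^{-1}$, which contradicts the continuity of the spectral radius. ∎

### C. Scaling up and switching sensors

**Corollary 4.6.** *Fix $\bar n$ and $\varepsilon>0$. One can assign two periodic gains to each of $\bar n$ agents so that every planar minimal formation of some or all of them with $|\det M|\ge\varepsilon$ is stable.*

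*Proof.* In such a formation each agent has at most two outgoing links. Reserve the labels $2i-1$ and $2i$ for agent $i$, and apply Theorem 4.5(ii) with $m=2\bar n$. ∎

As long as the formation stays minimal and within these bounds, agents may join or leave, singly or in groups, and no schedule changes. For the mergings of Theorem 4.1 the margin is easy to track. Each one multiplies $\det M$ by $(v_a\wedge v_b)^2$ in case (i), and by (8) in case (ii). The sign of $\chi$ no longer matters.

The next statement addresses the sensor changes discussed in [1].

**Corollary 4.7.** *Consider finitely many formations of full loop rank with the same agents and target, and with labels in $\{1,\dots,m\}$. They may differ in their graphs and sensor types. Let $\gamma,\tau_D>0$. For all large $q$, and then all large $\kappa$, the gains $\kappa k^q(\kappa t)$ give (4) with rate $\gamma$, uniformly over all switchings among these formations whose switching times are at least $\tau_D$ apart.*

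*Proof.* For large $q$, Theorem 4.5(i) gives (4) for all the formations with common constants $C\ge1$, $\gamma_0$ and $\delta$. The rescaled gains replace $\gamma_0$ by $\kappa\gamma_0$ and leave $C$ and $\delta$ unchanged.

Choose $\kappa$ so that $Ce^{-(\kappa\gamma_0-\gamma)\tau_D}\le1$. A complete interval of length $h$ between switches multiplies $\|x\|$ by at most $e^{-\gamma h}$. The two incomplete intervals at the ends contribute an additional factor of at most $C$ each. Thus (4) holds with constants $C^2$, $\gamma$ and $\delta/C$. ∎

## V. Examples

### A. A merging that positive gains cannot stabilize

Let agent 1 be a distance agent at $(0,0)$ and agent 2 a bearing agent at $(1,0)$, each observing the other. They are coleaders with $M=I$, so all positive gains are stabilizing.

Add a distance agent 3 at $(\xi,\zeta)$, $\zeta\ne0$, through the links $(1,3)$ and $(3,2)$. Then $\chi$ is a positive multiple of $\zeta^2(1-\xi)$. By Theorem 4.1, stabilizing positive constant gains exist exactly when $\xi<1$. Every target with $\xi>1$ and $\zeta\neq0$ is therefore a counterexample to Proposition 4.4 of [1].

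Take $(\xi,\zeta)=(2,1)$. Order the links as $(1,2),(2,1),(1,3),(3,2)$, with directions $(-1,0)$, $(0,1)$, $(2,1)/\sqrt5$ and $(1,1)/\sqrt2$. Then $M=I-P$, where
$$
P=\begin{bmatrix}
0&0&2/\sqrt5&0\\
0&0&1/\sqrt5&0\\
2/\sqrt5&0&0&3/\sqrt{10}\\
0&1/\sqrt2&0&0
\end{bmatrix},\qquad \det M=1-\frac45-\frac3{10}=-\frac1{10}.
$$

*Negative gain values are necessary.* Since $\det(I-P)<0$, the nonnegative matrix $P$ has a Perron eigenvalue $\lambda>1$, with a nonzero eigenvector $u\ge0$. For any gains $K(t)\ge0$, equation (6) gives
$$
\frac{d}{dt}(y-u)=-K(t)M(y-u)+(\lambda-1)K(t)u.
$$
The off-diagonal entries of $-K(t)M$ and the forcing term are nonnegative. So $y(0)=u$ implies $y(t)\ge u$ for all $t\ge0$. No nonnegative gains, even time-varying ones, make this formation stable.

*Time dependence is necessary.* If agent 3 uses bearings instead, the last direction becomes $(1,-1)/\sqrt2$ and $\det M=3/10$. Constant gains require $\det K\det M>0$. Hence no constant gains, of any signs, stabilize both sensor assignments. By Theorem 4.5, one schedule does.

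### B. A formation that no constant gains can stabilize

Take distance agents 1, 4, 5 and bearing agents 2, 3 in general position, with the links
$$
(1,2),\ (2,1),\ (3,1),\ (3,2),\ (3,4),\ (4,3),\ (4,5),\ (5,3),\ (5,4).
$$
The nonempty closed sets are $\{1,2\}$ and the whole team, and both are rigid. Indeed, the mixed pair $\{1,2\}$ is rigid and two bearings fix agent 3. The mixed pair $\{3,4\}$ then fixes agent 4, and two distances fix agent 5. Only agents 1 and 2 have one outgoing link. By Proposition 3.4 and Theorem 4.5, the formation is stable under $k^q$ for large $q$.

Now consider constant gains. In $\sum_ak_aE_a$, the links of agents 1 and 2 contribute rank at most two, and so do the links of agent 3. The four links of agents 4 and 5 contribute rank at most three, because $(4,5)$ and $(5,4)$ have proportional covectors. The total rank is at most $7<8=\nu$, so no constant real gains make the formation stable.

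## VI. Conclusions

For a stable planar minimal formation, merging by two links with positive constant gains is decided by one sign, and a successful merging needs no change to the existing gains. With periodic signed gains, the same law locally stabilizes every formation of full loop rank, and no other formation can be exponentially stabilized by any gain functions. For minimal formations, the schedule needs only a size bound and a determinant margin.

We have not estimated the period of the schedules or the region of attraction. The construction may give long periods and small regions, and finding short schedules remains open.

## References

[1] J. Chen, B. Jayawardhana and H. Garcia de Marina, "Scaling up the formation of agents with heterogeneous sensing: mixed distance and bearing-only," arXiv:2311.12195, 2023.

[2] N. P. K. Chan, B. Jayawardhana and H. Garcia de Marina, "Stability analysis of gradient-based distributed formation control with heterogeneous sensing mechanism: the three robot case," *IEEE Trans. Autom. Control*, vol. 67, 2022.

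[3] C. Yu, B. D. O. Anderson, S. Dasgupta and B. Fidan, "Control of minimally persistent formations in the plane," *SIAM J. Control Optim.*, vol. 48, pp. 206–233, 2009.

[4] T. H. Summers, C. Yu, S. Dasgupta and B. D. O. Anderson, "Control of minimally persistent leader-remote-follower and coleader formations in the plane," *IEEE Trans. Autom. Control*, vol. 56, pp. 2778–2792, 2011.

[5] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

[6] L. Theran, D. Zelazo and J. Sidman, "A geometric view of formation control with application to directed sensing," arXiv:2512.06195, 2025.

[7] L. Theran, D. Zelazo, S. Dewar and B. Schulze, "Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing," arXiv:2609.13423, 2026.

[8] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Autom. Control*, vol. 26, pp. 1133–1139, 1981.

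[9] P. P. Khargonekar and A. B. Özgüler, "Decentralized control and periodic feedback," *IEEE Trans. Autom. Control*, vol. 39, pp. 877–882, 1994.

[10] P. P. Khargonekar, K. Poolla and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[11] Z. Sun, "A time-varying matrix solution to the Brockett decentralized stabilization problem," arXiv:2303.15924, 2023.

[12] N. Khaneja and J.-S. Li, "Noncommuting vector fields, polynomial approximations and control of inhomogeneous quantum ensembles," arXiv:quant-ph/0510012, 2005.

[13] X. Chen, "Controllability of continuum ensemble of formation systems over directed graphs," arXiv:1805.11196, 2018.

[14] B. Servatius and W. Whiteley, "Constraining plane configurations in computer-aided design: combinatorics of directions and lengths," *SIAM J. Discrete Math.*, vol. 12, 1999.

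[15] A. M. Cohen, A. Steinbach, R. Ushirobira and D. Wales, "Lie algebras generated by extremal elements," *J. Algebra*, vol. 236, 2001.
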